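# Which Divergences Make Density-Ratio Rejection Tractable? A Statistical Query Dichotomy for Generalized Linear Risk Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be given a reject option by thresholding the density ratio between an idealized distribution and the data distribution. The idealized distribution minimizes the model's risk plus a $\varphi$-divergence, and it has a closed form when the conditional risk is known. We study the cost of learning the ratio from observed losses when the conditional risk is an arbitrary function with values in $[0,1]$. The goal is to come within $\varepsilon$ of the best ratio generated by a generalized linear risk model of bounded norm.

For every regular $\varphi$, we give an improper learning algorithm whose exponent in the dimension $d$ is an explicit function of the curvature of $\varphi$ near zero. It works for any unknown input distribution whose two-dimensional marginals have Gaussian-dominated densities. Whenever the exponent is unbounded as $\varepsilon\to0$, we prove a matching statistical query lower bound for Gaussian inputs, $d\ge\varepsilon^{-2}$ and a large enough norm bound. For $\alpha$-divergences with regularization weight $\lambda\le1$, the transition is at Pearson's $\chi^2$-divergence. The problem takes polynomial time for $1\le\alpha\le3$, and its statistical query complexity is $d^{\Theta(\varepsilon^{-(\alpha-3)/(\alpha+1)})}$ for $\alpha>3$.

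## 1 Introduction

When mistakes are expensive, a model should be able to decline to predict. Chow's rule gives the best way to do so: reject whenever the conditional risk exceeds the cost of rejection [3]. The conditional risk is rarely known. *Confidence-based* methods replace it with a score produced by the model [4, 5]. *Classifier-rejector* methods train a separate rejector, usually for one rejection cost at a time [6, 7].

Soen, Husain, Schulz and Nguyen [1] proposed a *distributional* method. They reweight the data so that the model performs well, penalize the reweighting by a $\varphi$-divergence, and reject the inputs that receive small weight. They derive closed forms for the $\alpha$-divergences and recover Chow's rule.

Their work leaves two questions. First, can the density ratio be learned without a correct model of the label distribution? They name this reliance as a limitation, and report that direct training of the ratio by gradient updates failed. Second, does the divergence matter? Every closed form thresholds the same conditional risk, and their experiments find little difference between values of $\alpha$.

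We answer both questions for a basic benchmark: the best density ratio obtainable from a generalized linear risk model, such as a logistic model of the error probability. The model need not be correct. The ratio can then be learned efficiently for some divergences, while for others no efficient statistical query algorithm exists. The deciding quantity is the curvature of $\varphi$ near zero, where the idealized distribution starts to discard inputs entirely.

Our contributions are as follows:

- For Gaussian-dominated inputs and every regular $\varphi$, we match the benchmark to additive error $\varepsilon$ in time $(d\kappa)^{O(\kappa)}\mathrm{poly}(1/\varepsilon)$, for an explicit $\kappa=\kappa(\varepsilon)$ (Theorem 3.4).
- When $\kappa$ is unbounded, we show that statistical query algorithms need cost $d^{\Omega(\kappa)}$ on Gaussian inputs, once the dimension and the norm bound are large (Theorem 3.5).
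- We deduce that, for Gaussian inputs, a regular divergence admits efficient statistical query learning at every regularization weight and norm bound exactly when $\varphi$ is strongly convex on $[0,1]$ (Corollary 3.6). Among $\alpha\ge1$, this means $\alpha\le3$ (Corollary 4.5).

## 2 Preliminaries

**Notation.** Inputs are $X\sim P$ in $\mathbb R^d$, with $d\ge2$. A pretrained model $h$ incurs a loss $Z=\ell(Y,h(X))\in[0,1]$. Its conditional risk is $L(x)=\mathbb E[Z\mid X=x]$. Inner products and norms of functions of $x$ are taken under $P$. We write $\tilde x=(x,1)$, $s\vee t=\max\{s,t\}$, $[\![\cdot]\!]$ for the Iverson bracket, and $x^\beta$ for a monomial of degree $|\beta|$. Projection onto an interval $I$ is denoted by $\mathrm{clip}_I$.

**Learning with Rejection.** At cost $c$, a rejector $r:\mathbb R^d\to\{0,1\}$ has risk
$$R_c(r)=\mathbb E[(1-r(X))Z+c\,r(X)].$$
Chow's rule $[\![L\ge c]\!]$ minimizes it.

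**Idealized Distributions.** A *density ratio* is a function $\rho\ge0$ with $\mathbb E\rho=1$. For a risk score $f:\mathbb R^d\to[0,1]$ and $\lambda>0$, let
$$J_f(\rho)=\mathbb E[\rho f+\lambda\varphi(\rho)].\tag{1}$$
The objective of [1] is $J_L$, and the associated rejectors are $r_\tau=[\![\rho\le\tau]\!]$.

**Definition 2.1.** A continuous $\varphi:[0,\infty)\to\mathbb R$ is *regular* if:

1. it is $C^3$ on $(0,\infty)$, with $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$, and $\varphi'(z)\to\infty$ as $z\to\infty$;
2. on some interval $(0,z_1]$ with $z_1\le1/2$, the function $\varphi''$ is monotone and at least $z^p$ for some $p\ge0$.

The condition $\varphi'(1)=0$ costs nothing, since adding a multiple of $z-1$ does not change (1). The $\alpha$-divergence has $\varphi''(z)=z^{(\alpha-3)/2}$. It is regular for all $\alpha\ge1$, the range used by the algorithm of [1].

Put $\Lambda=\int_0^1\varphi''\in(0,\infty]$. Let $\sigma=(\varphi')^{-1}$ on $(-\Lambda,\infty)$ and $\sigma=0$ elsewhere. As in [1], the minimizer of $J_f$ is
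$$\rho[f]=\sigma\big((\mu-f)/\lambda\big),\tag{2}$$
where $\mu\in[0,1]$ is the unique number for which $\mathbb E\rho[f]=1$. All these ratios are at most $M=\sigma(1/\lambda)$. Thresholding $\rho[f]$ amounts to thresholding $f$.

**Statistical Queries.** A statistical query (SQ) algorithm [8] adaptively submits functions $\psi(x,z)\in[-1,1]$. It receives $\mathbb E\psi(X,Z)$ up to an adversarial error $\delta$. We define the *cost* of $q$ such queries as $q/\delta^2$. Up to a logarithm, this many samples suffice to answer them. Methods that use only estimated moments or population gradients are of this form.

**Agnostic Learning.** With binary losses, minimizing $R_{1/2}$ over halfspace rejectors is agnostic learning of halfspaces. Under Gaussian inputs, polynomial regression [9] is optimal for that problem among SQ algorithms, at cost $d^{\Theta(1/\varepsilon^2)}$ [10]. Superpolynomial lower bounds are also known for regression with ReLUs and sigmoids [10]. Efficient algorithms for such problems typically lose a constant factor [11, 14]. Localized polynomial approximation brings the factor arbitrarily close to one, with an exponent that grows accordingly [12, 13].

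For the objective (1), the bounds of [1] control the estimation of the normalizer when $L$ is given. A later paper [2] develops surrogate losses and consistency bounds for KL-based deferral. We know of no earlier result on the computational complexity of (1) with a misspecified risk model.

## 3 Rejection without a Correct Risk Model

Fix a *link* $g$: a $C^2$ bijection $\mathbb R\to(0,1)$ with $g'<0$, with $g'$ and $g''$ bounded, and with $g''$ integrable. The logistic link $g(u)=1/(1+e^u)$ and the probit link are examples. Each $w\in\mathbb R^{d+1}$ gives a risk model and a density ratio,
$$L_w(x)=g(w\cdot\tilde x),\qquad\rho_w=\rho[L_w].$$

**Definition 3.1.** An algorithm *learns the density ratio to accuracy $\varepsilon$*, with norm bound $W$, if for every conditional law of $Z$ given $X$ it outputs, with probability at least $2/3$, a density ratio $\rho$ with
$$J_L(\rho)\le\inf_{\|w\|\le W}J_L(\rho_w)+\varepsilon.$$
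It may specify $\rho$ through a score $f$ with $\rho=\rho[f]$. The score need not be of the form $L_w$.

This goal can be read in terms of ordinary rejection risks. The following identity is a version of the integral representation of proper losses [24].

**Proposition 3.2.** Let $\rho,\rho'$ be bounded density ratios with rejectors $r_\tau,r'_\tau$. For any $\mu\in\mathbb R$, put $c(\tau)=\mu-\lambda\varphi'(\tau)$. Then
$$J_L(\rho)-J_L(\rho')=\int_0^\infty\big[R_{c(\tau)}(r_\tau)-R_{c(\tau)}(r'_\tau)\big]\,d\tau.$$

Thus $J_L$ is a weighted area under the curve of risk against rejection cost. The weight per unit cost is $1/(\lambda\varphi''(\tau))$, which is uniform for the $\chi^2$-divergence.

The complexity of learning is governed by the following quantity.

**Definition 3.3.** Let $z_\varepsilon$ be the solution of $\int_0^{z_\varepsilon}s\,\varphi''(s)\,ds=\varepsilon$. The *exponent* of $(\varphi,\lambda)$ is
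$$\boxed{\ \kappa(\varepsilon)=\begin{cases}1+z_\varepsilon^2/\varepsilon&\text{if }\lambda\Lambda<1,\\ 1&\text{if }\lambda\Lambda\ge1.\end{cases}\ }$$

The integral up to $z$ equals $\varphi(0)-\varphi(z)+z\varphi'(z)$ and increases from $0$ to $\infty$, so $z_\varepsilon$ is well defined. The number $2\varepsilon/z_\varepsilon^2$ is a weighted average of $\varphi''$ over $(0,z_\varepsilon)$. So $\kappa$ measures inverse curvature near zero. When $\lambda\Lambda\ge1$, the regularization is so strong that no $\rho_w$ ever reaches zero.

For $K\ge1$, call $P$ *$K$-dominated* if, for all orthonormal $u,v$, the pair $(u\cdot X,v\cdot X)$ has a density bounded by $Ke^{-(s^2+t^2)/K}$ at each point $(s,t)$. The standard Gaussian is an example. So is any sub-Gaussian vector plus independent standard Gaussian noise. No symmetry or unimodality is required.

**Theorem 3.4 (Upper bound).** Fix a regular $\varphi$, a link $g$, $\lambda,W>0$ and $K\ge1$. For every $\varepsilon\in(0,1)$ and every unknown $K$-dominated $P$, Algorithm 1 learns the density ratio to accuracy $\varepsilon$. Its SQ cost, sample size and running time are at most
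$$\big(d\,\kappa(\varepsilon)\big)^{C\kappa(\varepsilon)}\,\varepsilon^{-C},$$
where $C$ depends only on $\varphi,g,\lambda,W,K$.

Running time counts real arithmetic operations and evaluations of $\sigma$ and $g$.

**Theorem 3.5 (Lower bound).** Let $\varphi$ be regular with $\varphi''(0+)=0$, and let $\lambda\Lambda<1$. There are $W_0,\varepsilon_0,c_0>0$, depending only on $\varphi,g,\lambda$, with the following property. If $W\ge W_0$, $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$, then every SQ algorithm that learns the density ratio to accuracy $\varepsilon$ under $P=\mathcal N(0,I_d)$ has cost at least
$$d^{\,c_0\kappa(\varepsilon)}.$$
This holds for $Z\in\{0,1\}$, with no restriction on the form of the output ratio.

Since $\kappa(\varepsilon)=O(1/\varepsilon)$, the upper bound is $d^{O(\kappa(\varepsilon))}$ when $d\ge\varepsilon^{-2}$. The two exponents therefore agree up to a constant factor.

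**Corollary 3.6 (Dichotomy).** Let $P=\mathcal N(0,I_d)$ and let $\varphi$ be regular.

1. If $\varphi''(0+)>0$ or $\lambda\Lambda\ge1$, the density ratio can be learned in time and SQ cost $\mathrm{poly}(d,1/\varepsilon)$ for every fixed $W$.
2. Otherwise, for $W\ge W_0$, no SQ algorithm has cost $F(\varepsilon)d^{C}$ for any function $F$ and constant $C$.

In particular, polynomial SQ cost is achievable for all $\lambda$ and $W$ if and only if $\varphi$ is strongly convex on $[0,1]$.

The obstruction is computational. For Gaussian inputs the divergence term of $J_L(\rho_w)$ is known. The remaining term is $\int_0^M\mathbb E\big[Z[\![\rho_w>\tau]\!]\big]d\tau$, and each set $\{\rho_w>\tau\}$ is a halfspace or is trivial. By uniform convergence over halfspaces, $O(d/\varepsilon^2)$ samples suffice for every regular $\varphi$ if computation is unrestricted.

## 4 Learning Idealized Distributions from Losses

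We first describe the algorithm, then the hard instances, and finally the $\alpha$-divergences. Proofs are in the Supplementary Material. From here on, $c$ and $C$ denote positive constants that depend only on $\varphi,g,\lambda,W,K$ and may change from line to line.

### 4.1 Auditing a Risk Score

An arbitrary $L$ cannot be estimated from polynomially many samples. We instead maintain a score $f$ and correct it until the residual $L-f$ passes a set of tests. This is the boosting scheme of multicalibration [16], used for loss minimization in [17] and for single-index models in [15]. Our tests are localized, as in [11, 12], along a direction fitted to the current idealized distribution.

For a large constant $A$, set
$$k=\lceil A\kappa(\varepsilon)\rceil,\qquad\delta=\varepsilon^2(dk)^{-Ak}.$$
Definition 2.1 gives $\varphi'(z')-\varphi'(z)\ge c(z'-z)^{p+1}$ for $0<z<z'\le M$, so $\sigma$ is Hölder continuous on $(-\infty,1/\lambda]$. Hence there is a grid $\mathcal M\subset[0,1]$ of size $\delta^{-O(1)}$ such that rounding $\mu$ to $\mathcal M$ changes $\sigma((\mu-l)/\lambda)$ by at most $\delta$ for all $l\in[0,1]$. Put
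$$H_\mu(u)=\tfrac12\vee\sigma\big((\mu-g(u))/\lambda\big).$$

> **Algorithm 1: Audited Density-Ratio Rejection**
>
> Start from $f\equiv1/2$ and repeat the following steps. All queries have tolerance $\delta$.
>
> 1. **Normalize.** Among the functions $\sigma((\mu-f)/\lambda)$ with $\mu\in\mathcal M$, let $\hat\rho$ be one whose estimated mean is closest to $1$.
> 2. **Localize.** For each $\mu\in\mathcal M$, start from $w=0$ and take $\lceil A\log(1/\delta)\rceil$ steps
> $$w\leftarrow\Pi\Big(w-\eta_0\,\widehat{\mathbb E}\big[\big(H_\mu(w\cdot\tilde X)-(\tfrac12\vee\hat\rho(X))\big)\tilde X\big]\Big).$$
> Here $\Pi$ projects onto the ball of radius $W$, and $\eta_0$ is a small constant. Let $v_\mu$ be the unit vector along the first $d$ coordinates of $w$, chosen arbitrarily if they vanish.
> 3. **Audit.** Estimate $\mathbb E[(Z-f)\psi]$ for $\psi=\hat\rho/M$ and for all
> $$\psi(x)=[\![v_\mu\cdot x\ge s]\!]\,\mathrm{clip}_{[-1,1]}(\sqrt\delta\,x^\beta),$$
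> where $\mu\in\mathcal M$, $|\beta|<k$, and $s\in\delta\mathbb Z\cap[-1/\delta,1/\delta]$.
> 4. **Correct.** If an estimate exceeds $2\delta$ in absolute value, set $f\leftarrow\mathrm{clip}_{[0,1]}(f\pm\delta\psi)$, using the sign of that estimate. Otherwise output $f$.

In step 2, $\widehat{\mathbb E}$ uses one rescaled query per coordinate, with $\tilde X_i$ clipped at $\pm\delta^{-1/2}$. The iteration is a projected form of GLM-tron [18], applied to the learner's own ratio.

For the analysis, fix a competitor $w^\star=(av^\star,b)$ with $\|w^\star\|\le W$, $a\ge0$ and $\|v^\star\|=1$. Write $\rho^\star=\rho_{w^\star}$ and
$$\Gamma=J_f(\rho^\star)-J_f(\rho[f])\ge0.$$
Then
$$J_L(\rho[f])-J_L(\rho^\star)=-\Gamma+\langle L-f,\rho[f]\rangle-\langle L-f,\rho^\star\rangle.\tag{3}$$

The audit makes the middle term small. The last term need not be small, and we show that it is paid for by $\Gamma$. Negative terms of this kind give fast statistical rates in aggregation and abstention [19, 20]. Here the negative term lowers the polynomial degree that the audit needs.

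**Lemma 4.1 (Curvature).** For every score $f$,
$$\Gamma\ge c\,\big\|(\tfrac12\vee\rho^\star)-(\tfrac12\vee\rho[f])\big\|_2^2.$$

**Lemma 4.2 (Localization).** For $A$ large, in every round $\|\hat\rho-\rho[f]\|_1\le3\delta$, and some $\mu\in\mathcal M$ satisfies
$$a^2\|v_\mu-v^\star\|^2\le C(\Gamma+d\delta).$$

**Lemma 4.3 (Local approximation).** Let $A$ be large and $k\ge A\kappa(\varepsilon)$. Let $v$ be a unit vector, and let $R:\mathbb R^d\to[-1,1]$ satisfy
$$\big|\mathbb E\big[R(X)[\![v\cdot X\ge s]\!]X^\beta\big]\big|\le\delta'\quad\text{for all }s\in\mathbb R,\ |\beta|<k.$$
Then
$$|\langle R,\rho^\star\rangle|\le CA^{-1/2}\big(a^2\|v-v^\star\|^2+\varepsilon\big)+(Cd)^k\delta'.$$

The constants in these lemmas do not depend on $A$. Theorem 3.4 follows by substituting them into (3).

### 4.2 Hard Instances

When $\lambda\Lambda<1$, an idealized distribution can vanish on a halfspace. If $\varphi''(0+)=0$, its density ratio leaves zero with infinite slope. We start from a correct risk model and perturb the risk on a slab of mass $O(\sqrt\varepsilon)$ around this boundary.

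The perturbation rewards turning the model by an angle of about $\sqrt\varepsilon$ in a hidden direction. It is orthogonal to low-degree polynomials in that direction, as in the lower bounds of [10, 22]. The following lemma gives one construction that works for all such $\varphi$.

**Lemma 4.4.** For each $k\ge1$ there is a smooth $\Psi$, supported in $[-2k,2k]$, such that, with absolute constants:

1. $\int\Psi''Q=0$ for every polynomial $Q$ of degree at most $2k$;
2. $|\Psi''(y)|\le Ce^{-y^2/(8k)}$ for all $y$;
3. $c\min\{y,1\}\le\Psi(0)-\Psi(y)\le C\min\{y,1\}$ for all $y\ge0$.

Property 1 hides the perturbation, and property 2 keeps the risk in $[0,1]$. Property 3 makes $\Psi''$ correlate with any function that is zero to the left of the origin and increasing and concave to the right.

### 4.3 Alpha-Divergences

For $\alpha\ge1$ we have $\Lambda=2/(\alpha-1)$, which is infinite at $\alpha=1$, and $z_\varepsilon=((\alpha+1)\varepsilon/2)^{2/(\alpha+1)}$. Theorems 3.4 and 3.5 give the following.

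**Corollary 4.5.** Fix $\alpha\ge1$ and $\lambda>0$.

1. If $\alpha\le3$ or $\lambda\ge(\alpha-1)/2$, the density ratio can be learned in time $\mathrm{poly}(d,1/\varepsilon)$ under $K$-dominated inputs, for all fixed $K$ and $W$.
2. If $\alpha>3$ and $\lambda<(\alpha-1)/2$, then for standard Gaussian inputs, fixed $W\ge W_0$, $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$, the optimal SQ cost is
$$d^{\,\Theta\left(\varepsilon^{-(\alpha-3)/(\alpha+1)}\right)}.$$

For every $\lambda\le1$, including the value $\lambda=1$ used in the experiments of [1], the transition is at $\alpha=3$.

The value $3$ has a short informal explanation. Near its boundary, the ratio behaves like $u_+^{2/(\alpha-1)}$. If the fitted direction is off by $\theta$, this singularity contributes an error of order $(\theta/\sqrt k)^{(\alpha+1)/(\alpha-1)}$ to a degree-$k$ audit. Curvature pays back order $\theta^2$. A constant degree works for all small $\theta$ exactly when $(\alpha+1)/(\alpha-1)\ge2$.

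Other divergences give intermediate rates. If $\varphi''(z)=1/\log(1/z)$ near zero and $\lambda\Lambda<1$, then $\kappa(\varepsilon)=\Theta(\log(1/\varepsilon))$.

## 5 Limitations and Conclusions

Against generalized linear risk models, density-ratio rejectors can be learned without a correct model of the labels. The divergence has little effect when the risk is known, but it determines the SQ complexity when the risk model is misspecified. In the terms of Proposition 3.2, a regular divergence is tractable for all $\lambda$ and $W$ exactly when its weight on rejection costs stays bounded as $\tau\to0$.

The results are theoretical, and we report no experiments. The degree of the polynomial running time depends on $\varphi,g,\lambda,W,K$ and may be large. The learned score is improper, losses are bounded, and the lower bound applies to SQ algorithms only. We do not treat richer risk models or $\alpha<1$.

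---

# Supplementary Material

Appendix A proves Proposition 3.2. Appendices B–E prove the upper bound, F and G the lower bound, and H the dichotomy.

## A Proof of Proposition 3.2

We have $R_{c(\tau)}(r_\tau)-c(\tau)=\mathbb E\big[(L-\mu+\lambda\varphi'(\tau))[\![\rho>\tau]\!]\big]$. The function $\varphi'$ is integrable on bounded intervals. By Fubini's theorem, the integral over $\tau>0$ is
$$\mathbb E[(L-\mu)\rho+\lambda\varphi(\rho)-\lambda\varphi(0)]=J_L(\rho)-\mu-\lambda\varphi(0).$$
Subtract the same identity for $\rho'$. ∎

## B Proof of Lemma 4.1

Let $\mu$ be the normalizer of $f$. Fix $x$, and put $\Phi(z)=(f(x)-\mu)z+\lambda\varphi(z)$ and $\bar z=\rho[f](x)$. The function $\Phi$ is convex, is minimized over $[0,\infty)$ at $\bar z$, and has $\Phi''\ge c$ on $[1/2,M]$.

So for $z\in(0,M]$, the derivative $\Phi'(z)$ has the sign of $z-\bar z$, and
$$|\Phi'(z)|\ge c\,\big|(\tfrac12\vee z)-(\tfrac12\vee\bar z)\big|.$$
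Integrating gives $\Phi(z)-\Phi(\bar z)\ge\frac c2\big((\frac12\vee z)-(\frac12\vee\bar z)\big)^2$ on $[0,M]$. Set $z=\rho^\star(x)$ and take expectations. The terms in $\mu$ cancel because both ratios have mean one. ∎

## C Proof of Lemma 4.2

We first collect some consequences of domination. Let $\mu^\star$ be the normalizer of $\rho^\star$.

**Lemma C.1.** Let $P$ be $K$-dominated.

1. For unit $w\in\mathbb R^{d+1}$, $\mathbb E(w\cdot\tilde X)^2\le C$. Hence $\|\mathbb E[\psi\tilde X]\|\le C\|\psi\|_2$ for every $\psi$. Also, $\mathbb E(X^\beta)^2\le(Ck)^k$ for $|\beta|\le k$.
2. For unit $w\in\mathbb R^{d+1}$ and $s>0$, $P(|w\cdot\tilde X|\le s)\le C\sqrt s$.
3. For a constant $C_1$, the event $E=\{\rho^\star\ge3/4,\ |v^\star\cdot X|\le C_1\}$ has probability at least $1/(8M)$.
4. $\mu^\star\ge c_1$ for a constant $c_1>0$.

*Proof.* Every unit projection of $X$ has density at most $Ce^{-u^2/K}$. This gives part 1, with Hölder's inequality for the monomials.

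For part 2, assume $s\le1/4$ and write $w=(w',b')$. If $\|w'\|\ge\sqrt s$, use the density bound. Otherwise $|b'|\ge\sqrt3/2$. The event then forces $|w'\cdot X|\ge1/2$, which has probability at most $Cs$ by part 1.

For part 3, $1=\mathbb E\rho^\star\le3/4+M\,P(\rho^\star\ge3/4)$. Choose $C_1$ so that $P(|v^\star\cdot X|>C_1)\le1/(8M)$.

For part 4, with probability at least $1/2$ we have $L_{w^\star}\ge g_0:=g(W(C_1+1))>0$. Hence
$$1\le\tfrac12\sigma(\mu^\star/\lambda)+\tfrac12\sigma\big((\mu^\star-g_0)/\lambda\big).$$
The right side is continuous in $\mu^\star$ and is less than $1$ at $\mu^\star=0$. ∎

*Proof of Lemma 4.2.* **Normalization.** Some grid point gives a true mean within $\delta$ of $1$. So the selected function has $|\mathbb E\hat\rho-1|\le3\delta$. Since $\sigma$ is monotone, $\hat\rho-\rho[f]$ has constant sign. Therefore $\|\hat\rho-\rho[f]\|_1\le3\delta$.

**A monotone vector field.** Put $H=H_{\mu^\star}$, which is nondecreasing and $C$-Lipschitz. With $U=w^\star\cdot\tilde X$, we have $H(U)=\frac12\vee\rho^\star$. For $\|w\|\le W$, put $D=(w-w^\star)\cdot\tilde X$ and
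$$V(w)=\mathbb E\big[(H(U+D)-H(U))\tilde X\big].$$
Part 1 gives $\|V(w)\|\le C\|w-w^\star\|$.

On $E$, we have $|U|\le C$ and $H(U)\ge3/4$. So $H\ge5/8$ on an interval $[U-c_2,U+c_2]$, for a constant $c_2$. On that interval $H'\ge c$, because $\sigma'=1/\varphi''(\sigma)$ and $g'<0$. By part 2, on a subset of $E$ of probability at least $1/(16M)$ we also have $|D|\ge c\|w-w^\star\|$. On this subset,
$$(H(U+D)-H(U))D\ge c|D|\min\{|D|,c_2\}\ge c\|w-w^\star\|^2,$$
where we used $\|w-w^\star\|\le2W$. The left side is nonnegative everywhere, so
$$V(w)\cdot(w-w^\star)\ge c\|w-w^\star\|^2.$$
For a small constant $\eta_0$, the two bounds on $V$ give
$$\|w-\eta_0V(w)-w^\star\|\le(1-c)\|w-w^\star\|.$$

**Errors.** Take $\mu\in\mathcal M$ to be the rounding of $\mu^\star$. The vector used in step 2 differs from $V(w)$ for three reasons:

- Clipping and query error contribute at most $C\sqrt\delta$ per coordinate.
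- Replacing $H$ by $H_\mu$ contributes at most $C\delta$ in norm.
- Replacing $\rho^\star$ by $\hat\rho$ contributes at most $C(\sqrt\Gamma+\sqrt\delta)$ in norm. This follows from part 1, Lemma 4.1 and $\|\hat\rho-\rho[f]\|_2^2\le3M\delta$.

Projection does not increase the distance to $w^\star$. So each step maps this distance from $\Delta$ to at most $(1-c)\Delta+C\sqrt{\Gamma+d\delta}$. For $A$ large, the last iterate satisfies $\|w-w^\star\|\le C\sqrt{\Gamma+d\delta}$.

Finally, let $w'$ be the first $d$ coordinates of $w$. Then
$$a\|v_\mu-v^\star\|\le\big|a-\|w'\|\big|+\|w'-av^\star\|\le2\|w-w^\star\|.\qquad∎$$

## D Proof of Lemma 4.3

Write $\rho^\star(x)=G(v^\star\cdot x)$, where
$$G=\sigma\circ m,\qquad m(u)=\big(\mu^\star-g(au+b)\big)/\lambda.$$
The function $G$ is nondecreasing with values in $[0,M]$. The function $m$ is nondecreasing, with $|m'|\le Ca$, $|m''|\le Ca^2$ and $\int|m''|\le C$. By Lemma C.1, it takes values in $[s_-,1/\lambda]$, where $s_-=(c_1-1)/\lambda$.

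Let $s_1=\varphi'(z_1)$, and set $\sigma'=0$ on $(-\infty,-\Lambda]$. Since $\sigma'=1/\varphi''(\sigma)$ is monotone on $(-\Lambda,s_1]$, each set
$$I_\gamma=\{s\in[s_-,s_1]:\sigma'(s)>\gamma\},\qquad\gamma>0,$$
is an interval, possibly empty. Define
$$\omega(t)=t^2+t\int_0^\infty\min\{t,|I_\gamma|\}\,d\gamma.$$
This function is finite and increasing, and
$$\omega(yt)\le\max\{y,y^2\}\,\omega(t)\qquad(y,t\ge0).\tag{4}$$

**Lemma D.1.** $\omega\big(\sqrt{\varepsilon/\kappa(\varepsilon)}\big)\le C\varepsilon$.

*Proof.* If $\varphi''(0+)>0$, then $\sigma'$ is bounded on $[s_-,s_1]$. The same holds if $\lambda\Lambda\ge1$, because then $s_->-\Lambda$. In both cases $\omega(t)\le Ct^2$, which suffices.

Otherwise $\sigma'$ is nonincreasing on $(-\Lambda,s_1]$. Its superlevel sets there are intervals starting at $-\Lambda$, so
$$\int_0^\infty\min\{t,|I_\gamma|\}\,d\gamma\le\int_{-\Lambda}^{-\Lambda+t}\sigma'=\sigma(-\Lambda+t).$$
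For $t=\sqrt{\varepsilon/\kappa(\varepsilon)}$ we have $t\le\sqrt\varepsilon$, and also
$$t\le\varepsilon/z_\varepsilon\le\int_0^{z_\varepsilon}\varphi''=\varphi'(z_\varepsilon)+\Lambda.$$
Thus $\sigma(-\Lambda+t)\le z_\varepsilon$, and $\omega(t)\le2\varepsilon$. ∎

For $F:\mathbb R\to\mathbb R$, write
$$\Delta_y^2F(u)=F(u+y)+F(u-y)-2F(u),\qquad\|F\|_*=\int\frac{|F(u)|}{1+u^2}\,du.$$
We will use the inequality
$$1+(u+y)^2\le2(1+u^2)(1+y^2).\tag{5}$$

**Lemma D.2.** For all $y$, $\|\Delta_y^2G\|_*\le Ca^2(1+y^2)\,\omega(|y|)$.

*Proof.* Let $\tilde\sigma$ equal $\sigma$ on $[s_1,\infty)$ and follow its tangent line to the left of $s_1$. The derivative of $\tilde\sigma$ is bounded and Lipschitz on $(-\infty,1/\lambda]$. So $|\Delta_y^2(\tilde\sigma\circ m)|\le Ca^2y^2$ pointwise. It remains to treat $G_0=(\sigma-\tilde\sigma)\circ m$.

For a bounded interval $I$, define the ramp $S_I(s)=|I\cap[s,\infty)|$. On $[s_-,\infty)$,
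$$\sigma-\tilde\sigma=\sigma'(s_1)\,S_{[s_-,s_1]}-\int_0^\infty S_{I_\gamma}\,d\gamma.$$
The function $S_I\circ m$ is monotone with total variation at most $|I|$. Its derivative is $-m'[\![m\in I]\!]$ almost everywhere, which has total variation at most $C$. These two facts give
$$\int|\Delta_y^2(S_I\circ m)|\,du\le C|y|\min\{|I|,|y|\}.$$
Integrating over $\gamma$, we get $\int|\Delta_y^2G_0|\,du\le C\omega(|y|)$.

The factor $a^2$ comes from the weight. By Lemma C.1, there is $u_1$ with $|u_1|\le C_1$ and $G(u_1)\ge3/4$. If $G_0(u)\ne0$, then $m(u)<s_1\le\varphi'(1/2)$. Hence
$$\varphi'(3/4)-\varphi'(1/2)\le m(u_1)-m(u)\le Ca|u-u_1|,$$
and so $(1+u^2)^{-1}\le Ca^2$. By (5), the weight is at most $Ca^2(1+y^2)$ wherever $\Delta_y^2G_0\ne0$. ∎

Next we smooth $G$ with a band-limited kernel and then apply Taylor's theorem, following the method of [21]. Fix a real even Schwartz function $\chi$ with $\int\chi=1$ whose Fourier transform is supported in $[-1,1]$. Put
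$$G_t(u)=\int G(u-ty)\chi(y)\,dy.$$

**Lemma D.3.** For $0<t\le1$ and $k\ge2$,
$$\|G_t-G\|_*\le Ca^2\omega(t),\qquad\|G_t^{(k)}\|_*\le Ck^4t^{-k}a^2\omega(t).$$
For $0\le j<k$, the supremum norm and the total variation of $G_t^{(j)}$ are at most $Ck^2t^{-j}$.

*Proof.* Since $\chi$ is even, $G_t-G=\frac12\int\chi(y)\Delta_{ty}^2G\,dy$. Lemma D.2 and (4) give the first bound.

Define $\chi_k$ by
$$\hat\chi_k(\xi)=\frac{(i\xi)^k\hat\chi(\xi)}{2\cos\xi-2}.$$
This is $(i\xi)^{k-2}$ times a fixed smooth function supported in $[-1,1]$. Its derivatives of order at most four are $O(k^4)$, so $|\chi_k(y)|\le Ck^4(1+|y|)^{-4}$. Since $\chi^{(k)}=\Delta_1^2\chi_k$,
$$G_t^{(k)}(u)=t^{-k}\int\Delta_t^2G(u-ty)\,\chi_k(y)\,dy.$$
Lemma D.2 and (5) give the second bound.

Differentiating $(i\xi)^j\hat\chi$ twice shows in the same way that $\int|\chi^{(j)}|\le Ck^2$. Also $G_t^{(j)}(u)=t^{-j}\int G(u-ty)\chi^{(j)}(y)\,dy$. The last claim follows because $G$ has supremum and total variation at most $M$. ∎

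*Proof of Lemma 4.3.* The hypothesis also holds for $s=-\infty$, and hence for $-v$ with $2\delta'$ in place of $\delta'$. So we may assume $v\cdot v^\star\ge0$, which can only decrease $\theta:=\|v-v^\star\|$.

A continuous function $F$ of bounded variation is a constant plus an integral of indicators $[\![\,\cdot\ge s]\!]$. For a unit vector $u$, the coefficients of the polynomial $(u\cdot x)^j$ have $\ell_1$-norm at most $d^{j/2}$. Therefore, for $j<k$,
$$\big|\mathbb E[R\,F(v\cdot X)(u\cdot X)^j]\big|\le2\big(\sup|F|+\mathrm{TV}(F)\big)d^{j/2}\delta'.\tag{6}$$
If $\theta=0$, apply (6) with $F=G$ and $j=0$, and we are done.

Otherwise put $T=(v^\star-v)\cdot X/\theta$ and $t=2e\sqrt K\,\theta/\sqrt k$. For $A$ large, $t\le1$. Taylor's theorem gives
$$G_t(v^\star\cdot X)=\sum_{j<k}\frac{\theta^j}{j!}G_t^{(j)}(v\cdot X)\,T^j+\mathrm{Rem},$$
$$\mathbb E|\mathrm{Rem}|\le\frac{\theta^k}{k!}\sup_{v'}\mathbb E\big[|T|^k\,|G_t^{(k)}(v'\cdot X)|\big],$$
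where $v'$ ranges over the segment from $v$ to $v^\star$. On this segment $1/\sqrt2\le\|v'\|\le1$.

Take orthonormal coordinates $(s,s')$ in the plane of $v$ and $v^\star$, with $s$ along $v'$. Put $\varrho^2=s^2+s'^2$. Then $|T|\le\varrho$ and $\varrho^ke^{-\varrho^2/(2K)}\le(Kk)^{k/2}$. By domination, the last expectation is at most
$$K(Kk)^{k/2}\iint e^{-\varrho^2/(2K)}\,\big|G_t^{(k)}(\|v'\|s)\big|\,ds\,ds'\le C(Kk)^{k/2}\|G_t^{(k)}\|_*.$$
Using $k!\ge(k/e)^k$ and Lemma D.3,
$$\mathbb E|\mathrm{Rem}|\le Ck^42^{-k}a^2\omega(t)\le Ca^2\omega(t).$$
Domination also gives $\mathbb E|(G-G_t)(v^\star\cdot X)|\le C\|G-G_t\|_*\le Ca^2\omega(t)$.

By (6) and Lemma D.3, the correlation of $R$ with the Taylor sum is at most
$$Ck^2d^{k/2}\delta'\sum_j\frac{(\theta/t)^j}{j!}\le Ck^2e^{\sqrt k}d^{k/2}\delta'\le(Cd)^k\delta'.$$
Thus $|\langle R,\rho^\star\rangle|\le Ca^2\omega(t)+(Cd)^k\delta'$. Finally, (4) and Lemma D.1 give
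$$\omega(t)\le CA^{-1/2}\,\omega\Big(\frac{\theta}{\sqrt\kappa}\Big)\le CA^{-1/2}\Big(1+\frac{\theta^2}\varepsilon\Big)\omega\Big(\sqrt{\frac\varepsilon\kappa}\Big)\le CA^{-1/2}(\varepsilon+\theta^2).$$
Since $a\le W$, the lemma follows. ∎

## E Proof of Theorem 3.4

**Termination.** In a correction, the signed test has true correlation at least $\delta$ with $L-f$. Since $|\psi|\le1$ and clipping moves values closer to $L$, the quantity $\|L-f\|_2^2$ falls by at least $2\delta^2-\delta^2=\delta^2$. So there are at most $\delta^{-2}$ corrections.

Each round makes $\delta^{-O(1)}$ queries. The value $f(x)$ is computed by replaying the corrections, each of which needs only $x$ and the previous value. Each query can be answered from fresh samples, with Hoeffding's inequality and a union bound controlling failure. All resources are therefore $\delta^{-O(1)}$, which is the stated bound.

**Accuracy.** At termination, every test has true correlation at most $3\delta$ in absolute value with $R=L-f$. The test $\hat\rho/M$ and Lemma 4.2 give $|\langle R,\rho[f]\rangle|\le C\delta$.

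Let $v=v_\mu$ be the direction given by Lemma 4.2. Rounding any $s\in\mathbb R$ to the grid changes $[\![v\cdot X\ge s]\!]$ with probability at most $C\delta$. Clipping $X^\beta$ at $\pm\delta^{-1/2}$ changes it by at most $\sqrt\delta\,\mathbb E(X^\beta)^2$ in $L^1$. By Lemma C.1, the hypothesis of Lemma 4.3 holds with $\delta'=(Ck)^k\sqrt\delta$.

Now (3), Lemma 4.2 and Lemma 4.3 give
$$J_L(\rho[f])-J_L(\rho^\star)\le-\Gamma+C\delta+CA^{-1/2}(\Gamma+d\delta+\varepsilon)+(Cdk)^k\sqrt\delta.$$
The constant $C$ does not depend on $A$ or $w^\star$. Choose $A$ so large that $CA^{-1/2}\le1/2$ and the terms containing $\delta=\varepsilon^2(dk)^{-Ak}$ sum to at most $\varepsilon/2$. The right side is then at most $\varepsilon$ for every $w^\star$. ∎

## F Proof of Lemma 4.4

We use the weights for interpolation at zero from the odd integers, which also appear in [23]. For $1\le j\le k$, put $n_j=2j-1$ and
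$$p_j=\frac12\prod_{i\ne j}\frac{n_i^2}{n_i^2-n_j^2}.$$
Let $Q$ have degree at most $2k-1$. Lagrange interpolation of its even part, as a polynomial in $y^2$, gives
$$Q(0)=\sum_jp_j\big(Q(n_j)+Q(-n_j)\big).\tag{7}$$
Since $n_i^2-n_j^2=4(i-j)(i+j-1)$,
$$|p_j|=\frac{((2k-1)!!)^2}{2\cdot4^{k-1}(2j-1)\,(k-j)!\,(k+j-1)!}.$$
Hence $|p_{j+1}/p_j|\le(k-j)/(k+j)\le e^{-j/k}$. By Wallis' product,
$$|p_1|=\frac12\prod_{i=2}^k\frac{(2i-1)^2}{(2i-2)(2i)}\le\frac2\pi.$$
So $|p_j|\le\frac2\pi e^{-j(j-1)/(2k)}$.

Fix a smooth $B:\mathbb R\to[0,1]$ that is supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$, with $B(0)=3/4$ and $B'(0)<0$. Define
$$\Psi(y)=B(y)-\sum_jp_j\big(B(y-n_j)+B(y+n_j)\big).$$
At each point, at most one of these translates is nonzero.

Applying (7) to translates of $Q$ gives $\int\Psi Q=0$ whenever $\deg Q\le2k-1$. Two integrations by parts give property 1.

On the $j$-th pair of translates we have $|y|\le2j$, so $j(j-1)/(2k)\ge y^2/(8k)-1/2$. This gives property 2, which is immediate on the central bump.

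On $[0,1/2]$ we have $\Psi=B$. For $y\ge1/2$ we have $|\Psi(y)|\le2/\pi<3/4=\Psi(0)$. This gives property 3. ∎

## G Proof of Theorem 3.5

Here constants depend only on $\varphi,g,\lambda$. Since $\varphi''(0+)=0$, the function $\varphi''$ is nondecreasing on $(0,z_1]$. Also $z_\varepsilon\to0$ and $z_\varepsilon^2/\varepsilon\to\infty$ as $\varepsilon\to0$. We will fix a small constant $\gamma\in(0,1]$ and then take $\varepsilon_0$ small. No other constant in Steps 1–4 depends on $\gamma$. Set
$$k=\lfloor\gamma z_\varepsilon^2/\varepsilon\rfloor,\qquad\theta=\sqrt\varepsilon,\qquad\bar\theta=\sqrt{1-\varepsilon},\qquad\eta=\theta/\sqrt{8k}.$$
For $\varepsilon$ small, $k\ge3$, and
$$2k\eta\le z_\varepsilon,\qquad\eta z_\varepsilon\ge\varepsilon/\sqrt{8\gamma}.\tag{8}$$

**Step 1: a correct risk model.** Let $L_0(x)=g(x_1+b)$, with normalizer $\mu_0$. For each fixed $\mu>0$, as $b\to\infty$,
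$$\mathbb E\,\sigma\big((\mu-L_0)/\lambda\big)\to\sigma(\mu/\lambda)>1.$$
So $\mu_0\to0$. Fix $b$ with $\mu_0+\lambda\Lambda<1$, and put $W_0=\sqrt{1+b^2}$.

Let $m(u)=(\mu_0-g(u+b))/\lambda$ and $G=\sigma\circ m$. There is $u_0$ with $m(u_0)=-\Lambda$, and $G=0$ on $(-\infty,u_0]$. Put $J_0=J_{L_0}(\rho[L_0])$.

For a unit vector $v\perp e_1$, define
$$\rho^v(x)=G(\bar\theta x_1+\theta\,v\cdot x).$$
By rotation invariance, $\rho^v=\rho_w$ for $w=(\bar\theta e_1+\theta v,b)$, which has norm $W_0$. It has the same divergence term as $\rho[L_0]$.

Put $U=\bar\theta X_1+\theta\,v\cdot X$. Then $X_1=\bar\theta U+\theta U'$, where $U'$ is a standard normal variable independent of $U$. Expanding $g$ to second order around $U+b$,
$$J_{L_0}(\rho^v)-J_0=\mathbb E\big[G(U)\big(g(\bar\theta U+\theta U'+b)-g(U+b)\big)\big]\le C\varepsilon.\tag{9}$$
Here the first-order term in $U'$ has mean zero, and $1-\bar\theta\le\varepsilon$.

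**Step 2: the perturbation.** Let $\zeta(x_1)=(u_0-\bar\theta x_1)/\theta$, and let $n$ be the standard normal density. Define
$$N_v(x)=c_3\,[\![\,|\zeta(x_1)|\le1]\!]\,\frac{\Psi''\big(\sqrt{8k}\,(v\cdot x-\zeta(x_1))\big)}{n(v\cdot x)},\qquad L^v=L_0-N_v.$$
For $|\zeta|\le1$ we have $s^2/2\le(s-\zeta)^2+1$. So property 2 of Lemma 4.4 gives $|N_v|\le Cc_3$.

Where $N_v\ne0$ we have $|x_1|\le C$, and hence $L_0\in[c,1-c]$. Fix $c_3$ so small that $L^v\in[0,1]$ and $|N_v|\le1$. In instance $v$, the loss $Z$ is Bernoulli with mean $L^v(X)$. In the *null instance*, it is Bernoulli with mean $L_0(X)$.

**Step 3: turning the model helps.** Let $F(y)=G(u_0+\eta y)$. Integrating over $v\cdot X$ for fixed $X_1$ gives
$$\langle N_v,\rho^v\rangle=c_3\,P(|\zeta(X_1)|\le1)\,\frac1{\sqrt{8k}}\int\Psi''F,\tag{10}$$
and the probability is at least $c\theta$.

Put $D(y)=\Psi(0)-\Psi(y)$. The function $F$ is absolutely continuous and vanishes for $y\le0$, so $\int\Psi''F=\int_0^{2k}D'F'$. On $(0,2k]$, write $F'=S\cdot\nu$, where
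$$S(y)=\eta\,\sigma'\big(m(u_0+\eta y)\big),\qquad\nu(y)=m'(u_0+\eta y).$$
By (8), $u_0+\eta y$ stays within $z_\varepsilon$ of $u_0$. For $\varepsilon$ small, it follows that $S$ is nonnegative and nonincreasing, that $c\le\nu\le C$, and that $\int_0^{2k}|\nu'|\le Cz_\varepsilon$. By property 3 of Lemma 4.4, for $0\le y\le2k$ and $\varepsilon$ small,
$$\int_0^yD'\nu=D(y)\nu(y)-\int_0^yD\nu'\ge(c-Cz_\varepsilon)\min\{y,1\}\ge c'\int_0^{\min\{y,1\}}\nu.$$
The integrable nonincreasing function $S$ is a nonnegative mixture of indicators of intervals $(0,y]$. Averaging the last inequality over this mixture gives
$$\int\Psi''F\ge c'\int_0^1S\nu=c'F(1)\ge c'\sigma(-\Lambda+c\eta).$$

Since $\varphi''$ is nondecreasing on $(0,z_\varepsilon]$, Chebyshev's integral inequality gives
$$\varepsilon=\int_0^{z_\varepsilon}s\varphi''(s)\,ds\ge\frac{z_\varepsilon}2\big(\varphi'(z_\varepsilon)+\Lambda\big).$$
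By (8), for $\gamma$ small we have $c\eta\ge2\varepsilon/z_\varepsilon\ge\varphi'(z_\varepsilon)+\Lambda$. Thus $\sigma(-\Lambda+c\eta)\ge z_\varepsilon$, and (10) yields
$$\langle N_v,\rho^v\rangle\ge c\eta z_\varepsilon\ge c\varepsilon/\sqrt\gamma.$$
Combining this with (9), we can fix $\gamma$ so that
$$J_{L^v}(\rho^v)\le J_0-3\varepsilon.\tag{11}$$

**Step 4: every good output correlates with the perturbation.** Let $\rho$ be any density ratio, and put $\bar\rho=\min\{\rho,M\}$. The map $z\mapsto(L^v-\mu_0)z+\lambda\varphi(z)$ is nondecreasing for $z\ge M$, because $\lambda\varphi'(M)=1$. Also, $\rho[L_0]$ minimizes $(L_0-\mu_0)z+\lambda\varphi(z)$ pointwise. Therefore
$$J_{L^v}(\rho)\ge\mu_0+\mathbb E\big[(L^v-\mu_0)\bar\rho+\lambda\varphi(\bar\rho)\big]\ge J_0-\langle N_v,\bar\rho\rangle.$$
By (11), success on instance $v$ requires
$$\langle N_v,\bar\rho\rangle\ge2\varepsilon.\tag{12}$$

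**Step 5: the perturbation is hidden.** For fixed $x_1$, the function $N_v$ depends only on $v\cdot x$ and is bounded by $1$. By property 1 of Lemma 4.4, its Hermite coefficients of degree at most $2k$ vanish. Normalized Hermite polynomials in $v\cdot X$ and $v'\cdot X$ have correlation $(v\cdot v')^j$ if both have degree $j$, and zero otherwise. Hence
$$|\langle N_v,N_{v'}\rangle|\le|v\cdot v'|^{2k}.$$

Let $v,v'$ be independent and uniform on the unit sphere of $e_1^\perp$. Then
$$\mathbb E(v\cdot v')^{4k}=\prod_{i=0}^{2k-1}\frac{2i+1}{d-1+2i}\le\Big(\frac{4k}{d-1}\Big)^{2k}\le d^{-k}.$$
The last step holds for $\varepsilon$ small, because $k\le z_\varepsilon^2/\varepsilon\le z_\varepsilon^2\sqrt d$. By Cauchy–Schwarz in $L^2(P\otimes P)$, every fixed function $\psi$ of $x$ satisfies
$$\mathbb E_v\langle\psi,N_v\rangle^2=\big\langle\psi\otimes\psi,\ \mathbb E_v[N_v\otimes N_v]\big\rangle\le\|\psi\|_2^2\,d^{-k/2}.\tag{13}$$

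Consider an algorithm that makes $q$ queries of tolerance $\delta$. Let the oracle return the exact null expectation whenever that is a valid answer. Fix the algorithm's randomness and follow its run on the null answers. The queries and the output $\rho$ of this run do not depend on $v$.

A query $\psi(x,z)$ has expectations under the null instance and instance $v$ that differ by $\langle\psi(\cdot,1)-\psi(\cdot,0),N_v\rangle$. By (13), Markov's inequality and a union bound, the run on instance $v$ departs from the null run with probability at most $4q\,d^{-k/2}/\delta^2$.

By (13) again, the output of the null run satisfies (12) with probability at most
$$M^2d^{-k/2}/(4\varepsilon^2)\le M^2\varepsilon^{k-2}\le1/6.$$
Averaging over the algorithm's randomness, success probability $2/3$ requires $q/\delta^2\ge d^{k/2}/8$. For $\varepsilon$ small, $k\ge\gamma\kappa(\varepsilon)/2$ and $d^{k/4}\ge8$. The theorem follows with $c_0=\gamma/8$. ∎

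## H Proof of Corollary 3.6

If $\lambda\Lambda\ge1$, then $\kappa=1$. If $\varphi''(0+)>0$, then $\varphi''$ is bounded below on bounded intervals. So $\varepsilon\ge cz_\varepsilon^2$ for $\varepsilon<1$, and $\kappa$ is bounded. In both cases, Theorem 3.4 gives part 1.

Otherwise $\kappa(\varepsilon)\to\infty$. Given $C$, fix $\varepsilon\le\varepsilon_0$ with $c_0\kappa(\varepsilon)>C$, and let $d\to\infty$ in Theorem 3.5. This gives part 2.

Finally, a regular $\varphi$ is strongly convex on $[0,1]$ exactly when $\varphi''(0+)>0$. If $\varphi''(0+)=0$, then $\Lambda<\infty$, so part 2 applies to every $\lambda<1/\Lambda$. ∎
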